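# How Many Labels Is an Imbalanced Unlabeled Sample Worth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A class that is rare among labeled examples is usually rare among unlabeled ones too. For two Gaussian classes, Yang and Xu (2020) showed that a pseudo-label estimate concentrates around a biased version of the balanced Bayes threshold. We remove the bias and determine the optimal error exponent up to universal constants, for all sample sizes, class proportions and separations. One estimator attains this exponent without knowing any parameter. The exponent shows that (1) an unlabeled minority example can be worth far less than a labeled one, with two phase transitions as the classes separate, and (2) surplus majority labels can improve the rate once unlabeled data are present. We also obtain the minimax rate for the direction of the decision boundary in high dimension.

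## 1 Introduction

In long-tailed recognition, a classifier is trained on imbalanced data and tested on balanced data. Minority labels are the scarce resource, and unlabeled data are a natural substitute. Yang and Xu [1] supported this substitution with a theorem about two Gaussian classes.

Their theorem leaves two issues open. First, its estimate has a bias inherited from the base classifier, which does not decrease with the amount of unlabeled data. Second, it comes with no lower bound. Later work obtains sharp rates for balanced, symmetric classes [2]. The results for unequal weights in [3–6] use no labels, restrict the means and lose logarithmic factors. We therefore ask:

> *Under class imbalance, how many minority labels is each kind of observation worth?*

We answer with an explicit effective sample size $M$. On the positive side, the bias can be removed completely: the probability of an error of size $\delta$ is at most $Ce^{-c\delta^2M}$. On the negative side, no method has an exponent of larger order, and $M$ can be much smaller than the number of minority examples in the data.

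**Contributions.** **(i)** We replace Theorem 1 of [1] by a bound centered at the true threshold and prove a matching lower bound, with no logarithmic loss and no restriction on imbalance or separation. **(ii)** We remove the bias in closed form under the original pseudo-label assumptions of [1]. **(iii)** We extend the analysis to $\mathbb R^d$.

## 2 Learning the Balanced Threshold with Unlabeled Data

### 2.1 Setup and Main Results

The positive class is $\mathcal N(a,1)$ and the negative class is $\mathcal N(b,1)$. Any known common variance reduces to this case by scaling. We observe $N_+\ge1$ and $N_-\ge1$ labeled points from the two classes, and $n\ge1$ unlabeled points from
$$f_\omega=\pi\,\mathcal N(a,1)+(1-\pi)\,\mathcal N(b,1).$$
All observations are independent. The parameter $\omega=(a,b,\pi)$ is unknown and ranges over $\Omega=\{a\ne b,\ 0<\pi<1\}$. As in [1], the target is the balanced Bayes threshold $\theta=(a+b)/2$.

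Throughout, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ are positive and universal, and may change between occurrences.

Put $s=|a-b|$, $\bar s=\min\{s,1\}$, $\pi_+=\pi$, $\pi_-=1-\pi$, $\pi_*=\min\{\pi_+,\pi_-\}$ and $\ell=\log(1/\pi_*)$. Let $\alpha$ be the point of $[0,1]$ closest to $\ell/s^2-1/2$, and set
$$A=\pi_*^{1+\alpha}e^{\alpha(1+\alpha)s^2/2},\qquad \kappa=1+s\min\{\alpha,1-\alpha\},\qquad w=\frac{\bar s^4A}{\kappa^3}.$$
The *effective sample size* at accuracy $\delta$ is
$$M_\omega(\delta)=nw+\min\{F_+,F_-\},\qquad F_\pm=N_\pm+\pi_\pm^2\bar s^2\min\Big\{n,\frac{N_\mp}{(\pi_\mp\bar s+\delta)^2}\Big\}.$$

**Theorem 1.** *There is an estimator $\hat\theta$, depending only on the data, such that for all $\omega\in\Omega$ and $\delta\in(0,1]$,*
$$\mathbb P_\omega\big(|\hat\theta-\theta|\ge\delta\big)\le C\exp\big(-c\,\delta^2M_\omega(\delta)\big).$$

**Theorem 2.** *For every $\omega\in\Omega$ and $\delta\in(0,1/4]$ there is $\omega'\in\Omega$, with threshold $\theta'$, such that every estimator with $\mathbb P_{\omega'}(|\hat\theta-\theta'|\ge\delta)\le1/2$ satisfies*
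$$\mathbb P_\omega\big(|\hat\theta-\theta|\ge\delta\big)\ge\tfrac14\exp\big(-C\,\delta^2M_\omega(\delta)\big).$$
*If $\delta\le c\bar s$, then also $M_{\omega'}(\delta)\ge cM_\omega(\delta)$.*

Thus the exponent is optimal at every instance in the two-point sense. For $\delta\le c\bar s$ it is also the minimax exponent over the instances whose effective sample size is at least $cM_\omega(\delta)$.

**Interpretation.** Suppose the positive class is the minority in both samples, so $N_+\le N_-$ and $\pi\le1/2$. For $\delta\le\bar s$ the formula becomes
$$M\asymp N_++nw+\pi^2\min\{N_-,\,n\bar s^2\}.\tag{1}$$

(1) *An unlabeled point, on its own, is worth $w$ minority labels.* With $t=s/2+\ell/s$, the values are as follows.

| Separation | Order of $w$ |
|---|---|
| $s\le1$ | $\pi^2s^4$ |
| $s\ge1$ and $s^2\le 2\ell/3$ | $\pi^2e^{s^2}$ |
| $s\ge1$ and $2\ell/3\le s^2\le2\ell$ | $e^{-t^2/2}\,(1+\min\{t-s,\,2s-t\})^{-3}$ |
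| $s^2\ge2\ell$ | $\pi$ |

In the last regime the roughly $n\pi$ unlabeled minority points count as if they were labeled. At fixed separation they count as only $n\pi^2$ labels.

(2) *Surplus majority labels have value in combination with unlabeled data.* By the last term of (1), each is worth $\pi^2$ minority labels, up to $n\bar s^2$ of them. For example, take $\pi=1/2$, $s=n^{-1/8}$, $N_+=n^{1/2}$ and $N_-=n^{3/4}$. The labels alone give error $n^{-1/4}$, and so do the unlabeled data with one label per class. Together they give $n^{-3/8}$. In the balanced symmetric model, such a simultaneous gain in rate is impossible [2].

### 2.2 The Semi-Supervised Estimator

We use the testing construction of Le Cam and Birgé [7, 8]. Write $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$ and define the metric
$$D^2(\omega,\omega')=N_+|a-a'|^2+N_-|b-b'|^2+nH^2(f_\omega,f_{\omega'}).$$
Let $d$ be the dimension, which is $1$ for now. Fix a maximal $K\sqrt d$-separated subset $S$ of $(\Omega,D)$, where $K\ge1$ is a large universal constant. This set is countable.

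Two candidates in $S$ are compared on whichever of the three samples contributes most to their squared distance. On a labeled sample, the candidate closer to the sample mean wins. On the unlabeled sample we use the following result [7, 8].

> For any densities $f,g$ there is a test on $n$ independent observations with this property: if the true density is within Hellinger distance $H(f,g)/4$ of one of them, the test selects the other with probability at most $e^{-cnH^2(f,g)}$.

Let $R(\omega_0)$ be the supremum of the distances from $\omega_0$ to the candidates that beat it, or $0$ if there are none. Let $\hat\omega$ be the first candidate, in a fixed enumeration, with $R(\hat\omega)\le\inf_S R+1$. We output $\hat\theta=(\hat a+\hat b)/2$.

## 3 A Closer Look at the Pseudo-Label Bias

Yang and Xu model the pseudo-labeled groups as $\tilde n_+$ independent draws $X_i^+$ from $p\,\mathcal N(a,1)+(1-p)\,\mathcal N(b,1)$ and $\tilde n_-$ independent draws $X_i^-$ from $(1-q)\,\mathcal N(a,1)+q\,\mathcal N(b,1)$. Let $\tilde n=\min\{\tilde n_+,\tilde n_-\}$. They show that the average of the two group means lies within $\delta$ of $\theta+(p-q)(a-b)/2$, with an exponent of order $\tilde n\delta^2/\max\{1,s^2\}$.

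In this model the pseudo-label is independent of the input given the class. A nontrivial deterministic classifier cannot have that property, which is why Section 2 starts from the labeled sample itself. Within the model, however, the bias has a closed-form correction. With bars denoting group averages, put
$$\tilde\theta=\frac{\overline{(X^+)^2}-\overline{(X^-)^2}}{2\big(\overline{X^+}-\overline{X^-}\big)}.$$

**Theorem 3.** *In this model, for all $\delta\in(0,1]$,*
$$\mathbb P\big(|\tilde\theta-\theta|\ge\delta\big)\le C\exp\big(-c\,\tilde n\,(p+q-1)^2\,\bar s^2\delta^2\big).$$

**Interpretation.** *Unequal class accuracies need not cause any persistent error.* The correction does not use $p$ or $q$. It removes the loss of a factor $s^2$ at large separation, and it costs the factor $(p+q-1)^2\bar s^2$.

## 4 Imbalanced Learning in High Dimension

Now let the classes be $\mathcal N(a,I_d)$ and $\mathcal N(b,I_d)$ with $d\ge2$, and keep the notation above. The balanced Bayes boundary is the hyperplane through $\theta$ with normal $u=(a-b)/s$. Angles are measured between lines. Define $w_\perp=\bar s^2A/\kappa$ and
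$$M_\perp=nw_\perp+\min_{z\in\mathbb R}Q(z),\qquad Q(z)=N_+(1-z)^2+N_-z^2+n(\pi-z)^2.$$
Let $L=\log\big(e+d/\min\{N_+,N_-\}\big)$.

**Theorem 4.** *Let $N_+,N_-,n\ge2$.*

*(a) There is an estimated hyperplane $\{x:\langle\hat u,x\rangle=\hat t\}$, with $|\hat u|=1$, such that for all $\omega$ and $\delta\in(0,1]$,*
$$\mathbb P_\omega\big(s\sin\angle(\hat u,u)\ge\delta\big)\le e^{CdL-c\delta^2M_\perp},$$
$$\mathbb P_\omega\big(|\hat t-\langle\hat u,\theta\rangle|\ge\delta\big)\le Ce^{-c\delta^2M_\omega(\delta)}+e^{CdL-c\bar s^2M_\perp}.$$
*If $\bar s^2M_\perp\ge CdL$, the first bound holds with $L$ replaced by $1$.*

*(b) For all $s$, $\pi$ and every estimator $\hat u$, some $\omega$ with these values of $s$ and $\pi$ satisfies*
$$\mathbb P_\omega\Big(\sin^2\angle(\hat u,u)\ge c\min\Big\{1,\frac d{s^2M_\perp}\Big\}\Big)\ge\frac17.$$

**Interpretation.** (1) *Once $\bar s^2M_\perp\ge CdL$, the minimax squared angle has order $d/(s^2M_\perp)$,* even with only two labels per class. Below this level we do not claim a sharp rate in general. (2) *The direction and the threshold have different effective sample sizes.* If $N_+\le N_-$ and $\pi\le1/2$, then $M_\perp\asymp N_++nw_\perp+\pi^2\min\{N_-,n\}$. For balanced data and $s\le1$ this reduces to $N_++ns^2$, the quantity found in [2].

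## 5 Related Work

**Semi-Supervised Gaussian Classification.** O'Neill [9] and Castelli and Cover [10] compare labeled and unlabeled data asymptotically at fixed parameters. Proportional high-dimensional limits are studied in [11, 12]. The closest finite-sample result is by Ţifrea et al. [2], who assume equal weights and means symmetric about a known origin. In that model the threshold does not have to be estimated.

**Mixtures with Unequal Weights.** Gadat et al. [3] assume a known majority component and a bounded shift, and obtain squared error $1/(n\pi^2s^2)$ up to a factor $\log^2n$. This corresponds to the limit $N_-\to\infty$ in (1). Weinberger and Bresler [6] treat symmetric means with a known weight bounded away from $0$ and $1$. Nguyen et al. [5] allow any number of components and track the separation and the smallest weight. Their bounds contain logarithmic factors and constants that depend on a compact parameter set.

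Cai, Jin and Low [4] estimate the weight of a sparse mixture with known null, when $\pi=n^{-\beta}$ and $s=\sqrt{2r\log n}$. The three large-separation regimes in our table already appear there. So does the idea of a two-point bound that moves weight and location together. Their upper and lower bounds differ by powers of $\log n$.

**Proof Techniques.** Lemma 1 below is a special case of the moment comparisons of [13, 14], and polynomial test functions are also used in [5]. Annihilating exponentials by finite differences goes back to Prony. Measuring difficulty by a Hellinger modulus follows Donoho and Liu [15]. The new work here is the evaluation of this modulus for the three-sample experiment, uniformly over $\Omega$, and the covering bounds that make it attainable.

## 6 Conclusion

We determined, up to constants, what minority labels, majority labels and unlabeled points each contribute to learning the balanced threshold in the Gaussian model of [1]. We make no claim that the testing estimator is computationally efficient. Efficient algorithms with the same guarantees, and the case of unknown covariance, are left open.

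## Broader Impact

The formulas may help in deciding which data to collect for a rare class. They rely on correctly specified Gaussian tails, so they should be validated before they are used to justify collecting fewer minority labels.

# Appendices

## A Preliminaries

Let $\varphi_z$ be the density of $\mathcal N(z,I)$ and $\varphi=\varphi_0$. For two parameters we write $f,f'$ for the mixtures, $G,G'$ for their mixing distributions, $H=H(f,f')$, $\Delta a=a'-a$, and so on.

All definitions are symmetric in the two classes, so we name the classes so that $\pi\le1/2$. In dimension one we also reflect so that $a>b$. The second parameter $\omega'$ is unrestricted.

We use $\mathrm{TV}^2\le H^2\le\mathrm{KL}\le\chi^2$, together with joint convexity and data processing for $H^2$ and $\chi^2$. We also use $c\min\{1,|y-z|\}\le H(\varphi_y,\varphi_z)\le|y-z|/2$. By Cauchy–Schwarz,
$$|\mathbb E_fg-\mathbb E_{f'}g|^2\le2H^2\,(\mathbb E_fg^2+\mathbb E_{f'}g^2).\tag{2}$$

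The number $\alpha$ minimizes $\pi^{1+\beta}e^{\beta(1+\beta)s^2/2}$ over $\beta\in[0,1]$. Hence $\pi^2e^{(\alpha s)^2/2}\le A\le\min\{\pi,\pi^2e^{s^2}\}$. Since $\kappa\le1+\alpha s$,
$$w\asymp\pi^2s^4\quad(s\le2),\qquad\pi^2(1+\alpha s)^2e^{2\alpha s}\lesssim w\le1\quad(s\ge2).\tag{3}$$

For $s\ge2$ and $\delta\le1$ we have $N_+\le F_+\le N_++n\pi^2$ and $N_-+\min\{n,N_+\}/9\le F_-\le N_-+n$. With (3), this gives
$$M_\omega(\delta)\asymp\min\{N_++nw,\ N_-+n\}\qquad(s\ge2).\tag{4}$$

**Lemma 1.** *Suppose $G$ and $G'$ each have at most two atoms, all in $[-4,4]$, and let $m_j$ denote the $j$-th moment. Then $H^2\asymp\chi^2(f'\|f)\asymp\max_{j\le3}|\Delta m_j|^2$.*

*Proof.* The $j$-th Hermite polynomial has mean $m_j$ under $f$ and bounded second moment, so (2) gives the lower bound.

For the upper bound, interpolate $z\mapsto\varphi(x-z)$ at the distinct atoms by a polynomial of degree at most three. By Newton's formula and the mean value theorem for divided differences, its coefficients are at most $C(1+|x|)^3e^{4|x|}\varphi(x)$ in absolute value. Integrating against $G'-G$ bounds $|f'-f|$ by this quantity times $3\max_j|\Delta m_j|$. Since $f\gtrsim e^{-4|x|}\varphi$, the bound on $\chi^2$ follows. ∎

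**Lemma 2.** *Let $d=1$ and $s\ge2$. For every $\omega'$:*

*(i) $H\gtrsim\min\{1,|a'-b|\}\cdot\min\{1,|b'-b|\}$.*

*(ii) $H\gtrsim\sqrt w\,\min\{1,|a'-a|,|b'-a|\}$.*

*Moreover, (iii) for each $|\eta|\le1$ there is $\pi'\in(0,1)$ with $\chi^2(f_{(a+\eta,b,\pi')}\|f)\lesssim w\eta^2$.*

*Proof.* Take $b=0$ and $a=s$.

*Step 1: locating the information.* Let $W=(\pi\varphi_s)^2/f$, $\rho=\pi\varphi_s/\varphi$ and $\tau=(1+\alpha)s$. Since $f\asymp\max\{\varphi,\pi\varphi_s\}$, we have $W\asymp\pi\varphi_s\min\{1,\rho\}$. Completing the square gives $\pi\varphi_s\rho^\alpha=A\varphi_\tau$. Therefore
$$W\asymp A\varphi_\tau\min\{\rho^{-\alpha},\rho^{1-\alpha}\}.$$
If $0<\alpha<1$, then $\rho(\tau+y)=e^{sy}$. If $\alpha=0$, then $\rho\ge1$ to the right of $\tau$. If $\alpha=1$, then $\rho\le1$ to the left of $\tau$. In all cases,
$$W(\tau+y)\lesssim A\,\varphi(y)\,e^{-(\kappa-1)|y|},\qquad \inf_JW\gtrsim A,\tag{5}$$
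where $J=[\tau,\tau+1/\kappa]$ if $\alpha\le1/2$ and $J=[\tau-1/\kappa,\tau]$ otherwise. Note that $J\subset[s,\infty)$.

*Step 2: isolating one component.* Let $z_0\in\{a,b\}$ have weight $\pi_0$ in $f$, and let $z$ run over the other three entries of $(a,b,a',b')$. Then
$$g(x):=\frac{f(x)-f'(x)}{\pi_0\varphi_{z_0}(x)}=1+\sum_zc_ze^{(z-z_0)x}$$
for some real $c_z$. Let $T_\nu$ be translation by $\nu>0$. The operator
$$\prod_z\frac{T_\nu-e^{(z-z_0)\nu}}{1+e^{(z-z_0)\nu}}$$
annihilates the three exponentials. It therefore maps $g$ to a constant of absolute value $\Gamma=\prod_z\tanh(|z-z_0|\nu/2)\le1$. Its coefficients have absolute sum at most one, so $\max_{0\le k\le3}|g(x+k\nu)|\ge\Gamma$ for every $x$. Integrating over the first quarter of any interval $I$ of length $4\nu$ gives $\int_I\min\{1,g^2\}\ge\nu\Gamma^2$. Since $f+f'\le(2+|g|)f$,
$$H^2\ge\frac12\int\frac{(f-f')^2}{f+f'}\ge\frac{\nu\Gamma^2}6\,\inf_I\frac{(\pi_0\varphi_{z_0})^2}f.\tag{6}$$

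*Step 3: the lower bounds.* For (i), use (6) with $z_0=b$ and $I=[-1,0]$.

For (ii), if both $a'$ and $b'$ are at distance at least $1$ from $b$, then (i) gives $H\gtrsim1$. Otherwise one of them is at distance at least $s-1\ge s/2$ from $a$. Use (6) with $z_0=a$, $I=J$ and $\nu=1/(4\kappa)$. Since $\kappa\le s$, the factors of $\Gamma$ from that atom and from $b$ are at least $\tanh(1/16)$. The remaining factor is $\gtrsim\min\{1,|a'-a|,|b'-a|\}/\kappa$. Now (5) and $w=A/\kappa^3$ give (ii).

*Step 4: the perturbation.* Put $\pi'=\pi e^{-\eta\alpha s+\eta^2/2}$. If $\alpha=0$, then $\pi'\le\sqrt e/2<1$. If $\alpha>0$, then $\ell\ge(\alpha+\frac12)s^2>\alpha s+\frac12$, so again $\pi'<1$.

We have $\pi'\varphi_{s+\eta}(x)=\pi\varphi_s(x)e^{\eta(x-\tau)}$ and $f\ge\varphi/2$. Hence
$$\chi^2\le2\int W(\tau+y)(e^{\eta y}-1)^2\,dy+4(\pi'-\pi)^2.$$
By (5) and the boundedness of $e^{3|y|}\varphi(y)$, the integral is $\lesssim A\eta^2\int y^2e^{-\kappa|y|}dy\asymp w\eta^2$. The last term is $\lesssim\eta^2\pi^2(1+\alpha s)^2e^{2\alpha s}\lesssim w\eta^2$ by (3). ∎

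## B Proof of Theorem 1

We show that a threshold error forces a large distance $D$, that $D$-balls have small covering numbers, and that $\hat\omega$ is therefore close to $\omega$.

**Lemma 3.** *Let $d=1$ and $\delta\in(0,1]$. If $|\Delta\theta|\ge\delta$, then $D^2(\omega,\omega')\gtrsim\delta^2M_\omega(\delta)$.*

*Proof. Case $s\ge2$.* If both $a'$ and $b'$ are at distance at least $\delta$ from $a$, Lemma 2(ii) gives $H\gtrsim\sqrt w\,\delta$. Otherwise one of them is within $\delta$ of $a$, and hence at least $1$ from $b$. The other is then at least $\delta$ from $b$, because $|\Delta\theta|\ge\delta$. In that situation Lemma 2(i) gives $H\gtrsim\delta$.

So if $|\Delta a|\ge\delta$, then $D^2\gtrsim\delta^2(N_++nw)$. If $|\Delta a|<\delta$, then $|\Delta b|\ge\delta$ and $H\gtrsim\delta$, so $D^2\gtrsim\delta^2(N_-+n)$. Now apply (4).

*Case $s\le2$.* Let $\tilde G(dz)\propto e^{-(z-b)^2/4}G(dz)$ be a probability measure, and place the origin at its mean. Its weights are comparable to those of $G$. Thus $-2\le b<0<a\le2$, $|ab|\le1$, and
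$$a\asymp\pi_-\bar s,\qquad|b|\asymp\pi_+\bar s,\qquad(ab)^2\asymp w.\tag{7}$$

For standard normal $Z$, the function $z\mapsto\mathbb E\varphi^{(j)}(z-b+Z)$ is $e^{-(z-b)^2/4}$ times a fixed polynomial in $z-b$ of degree exactly $j$. Let $P$ be a polynomial of degree at most three, and let $\|P\|$ be the absolute sum of its coefficients. There is then a function $g$ with $\|g\|_\infty\lesssim\|P\|$ and $\mathbb Eg(z+Z)=P(z)e^{-(z-b)^2/4}$. If $P$ vanishes at $a'$ and $b'$, (2) gives $|\int P\,d\tilde G|\lesssim\|P\|H$.

Apply this to $(z-a')(z-b')$ and $z(z-a')(z-b')$. The first three moments of $\tilde G$ are $0$, $-ab$ and $-ab(a+b)$, so
$$|a'b'-ab|+|ab|\,|\Delta\theta|\lesssim(1+|a'|)(1+|b'|)\,H.\tag{8}$$
If $|a'|,|b'|\ge2$, the first term gives $H\gtrsim1$. Otherwise $(1+|a'|)(1+|b'|)\lesssim1+|\Delta\theta|$, and the second term gives $H\gtrsim|ab|\delta$. In either case $D^2\gtrsim nw\delta^2$.

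Next, $|\Delta a|\ge\delta$ or $|\Delta b|\ge\delta$. Suppose the former, so that $D^2\ge N_+\delta^2$. There are two possibilities.

- If $|\Delta b|\ge|b|\delta/(2(a+\delta))$, then $D^2\gtrsim N_-b^2\delta^2/(a+\delta)^2$.
- Otherwise $|b'|\le3$ and $|a'\Delta b|\le|b\Delta a|/2$. Since $a'b'-ab=b\Delta a+a'\Delta b$, (8) gives $H\gtrsim|b\Delta a|/(1+|\Delta a|)\gtrsim|b|\delta$.

By (7), both give $D^2\gtrsim\delta^2F_+$. If instead $|\Delta b|\ge\delta$, the symmetric argument gives $D^2\gtrsim\delta^2F_-$. ∎

**Lemma 4.** *Let $d=1$ and $x\ge1$. A subset of $\Omega$ with $D$-diameter at most $x$ can be split into at most $Cx^6$ sets of $D$-diameter at most $C$.*

*Proof.* First split it into $Cx^2$ sets on which $\sqrt{N_+}|\Delta a|\le1$ and $\sqrt{N_-}|\Delta b|\le1$. Fix one such set $B$ and put $\varepsilon=n^{-1/2}$. It suffices to split $B$ into $Cx^4$ sets of Hellinger diameter $C\varepsilon$.

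If some member of $B$ has $s<2$, all atoms lie in one interval of length $4$. By Lemma 1, $H$ is comparable on $B$ to the Euclidean distance between moment vectors in $\mathbb R^3$. Then $Cx^3$ sets suffice.

Otherwise split $B$ according to whether $\pi\le1/2$. By symmetry we treat only that half. Lemma 2(i) and (ii) give $H\gtrsim|\Delta b|+\sqrt w\,|\Delta a|$ for any two members. Let $w^*=\sup_Bw$, and compare every member with one that has $w\ge w^*/2$. This shows that $b$ ranges over an interval of length at most $Cx\varepsilon$, and $a$ over an interval of length at most $\min\{1,Cx\varepsilon/\sqrt{w^*}\}$.

Take grids of $Cx$ points in these two intervals, with meshes at most $\varepsilon$ and $\varepsilon/\sqrt{w^*}$. For each member, move $a$ to its grid by Lemma 2(iii), and then move $b$ to its grid. The total Hellinger cost is at most $C\varepsilon$.

The moved mixtures that share a pair of grid means lie on a segment $f_\lambda=(1-\lambda)f_0+\lambda f_1$, $\lambda\in[0,1]$, with $H(f_0,f_1)\le Cx\varepsilon$. Convexity gives $H^2(f_\lambda,f_{\lambda'})\le|\lambda-\lambda'|H^2(f_0,f_1)$. So each of the $Cx^2$ segments splits into $Cx^2$ pieces of diameter at most $\varepsilon$. ∎

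**Lemma 5.** *There is a universal $c_0>0$ such that the following holds in every dimension. Suppose $E\ge d$ and, for every $y>0$, at most $e^{E+c_0y^2}$ points of $S$ lie within distance $y$ of $\omega$. Then $\mathbb P_\omega(D(\hat\omega,\omega)\ge x)\le e^{CE-cx^2}$ for all $x>0$.*

*Proof.* Choose $\omega^*\in S$ within $K\sqrt d$ of $\omega$. Let $\omega_1\in S$ be at distance $y\ge8K\sqrt d$ from $\omega^*$.

In the component of $D$ used to compare these two candidates, they are at least $y/\sqrt3$ apart. The truth is within $y/8$ of $\omega^*$, which is less than a quarter of that distance. The Gaussian tail bound, or the test quoted in Section 2.2, shows that $\omega_1$ wins with probability at most $e^{-c_1y^2}$ for a universal $c_1$.

Take $c_0=c_1/32$ and $x\ge8K\sqrt d$. Candidates at distance in $(2^jx,2^{j+1}x]$ from $\omega^*$ are within $2^{j+2}x$ of $\omega$. Hence
$$\mathbb P_\omega\big(R(\omega^*)>x\big)\le\sum_{j\ge0}e^{E-c_14^jx^2/2}\le Ce^{E-c_1x^2/2}.$$
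If $\hat\omega\ne\omega^*$, one of the two beats the other, so $D(\hat\omega,\omega^*)\le R(\omega^*)+1$. This proves the claim for $x\ge C\sqrt d$. For smaller $x$ it is trivial, since $E\ge d$. ∎

If $K$ is large, each set in Lemma 4 contains at most one point of $S$. Lemma 5 therefore applies with $E=C$. By Lemma 3, $|\hat\theta-\theta|\ge\delta$ implies $D^2(\hat\omega,\omega)\ge c\delta^2M_\omega(\delta)$. Theorem 1 follows. ∎

## C Proof of Theorem 2

**Lemma 6.** *For $\delta\in(0,1/2]$ there is $\omega'\in\Omega$ with $|\Delta\theta|=\delta$ such that $D^2(\omega,\omega')$ and $\mathrm{KL}(\mathbb P_{\omega'}\|\mathbb P_\omega)$ are both at most $C\delta^2M_\omega(\delta)$.*

*Proof.* Both quantities are bounded by the cost $N_+(\Delta a)^2+N_-(\Delta b)^2+n\chi^2(f'\|f)$.

Let $s\ge2$. Moving $a$ by $2\delta$ as in Lemma 2(iii) costs at most $C\delta^2(N_++nw)$. Moving $b$ by $2\delta$ with $\pi$ fixed costs at most $C\delta^2(N_-+n)$, since $\chi^2\le e^{4\delta^2}-1$ by convexity. Take the cheaper move and use (4).

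Let $s\le2$. Place the origin at the mean of $G$, so that (7) holds again. Suppose $F_+\le F_-$; the other case is symmetric. Set $a'=a+\eta$. Take $b'=b$ if $n\le N_-/(a+\delta)^2$, and $b'=ab/a'$ otherwise.

In both cases $b\le b'<0$ for $\eta\ge0$. By continuity, some $\eta\in(0,2\delta]$ gives $\Delta\theta=\delta$. Choose $\pi'$ so that $G'$ has mean zero. A centered two-point law has $m_2=-ab$ and $m_3=2\theta m_2$, so Lemma 1 gives
$$\chi^2(f'\|f)\lesssim(\Delta m_2)^2+(ab)^2\delta^2.$$
For the first choice of $b'$, $|\Delta m_2|\le2|b|\delta$. For the second, $\Delta m_2=0$ and $|\Delta b|\le2|b|\delta/(a+\delta)$. By (7), the cost is at most $C\delta^2(F_++nw)$. ∎

Apply Lemma 6 with $2\delta$, noting that $M_\omega$ is nonincreasing. The event $\mathcal E=\{|\hat\theta-\theta'|<\delta\}$ implies $|\hat\theta-\theta|\ge\delta$. If $\mathbb P_{\omega'}(\mathcal E)\ge1/2$, data processing gives
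$$C\delta^2M_\omega(\delta)\ge\tfrac12\log\big(1/\mathbb P_\omega(\mathcal E)\big)-\log2.$$
This is the first assertion.

For the second, let $\eta\le\bar s$ and view $F_\pm$ as functions of the accuracy. Both $\pi_\pm\bar s+\eta$ are at most $3\pi_-\bar s$. Hence $F_+(\eta)\ge F_+(0)/9$ and $F_-(\eta)\ge\min\{F_-(0),(N_++N_-)/9\}$. Since $F_+(0)\le N_++N_-$, we get $M_\omega(\eta)\ge M_\omega(0)/9$.

Now let $k\ge2$ and $\delta\le\bar s/(2k+4)$. Lemma 6 at $\omega'$, with $(k+2)\delta$, gives $\omega''$ such that $|\theta''-\theta|\ge k\delta$ and $D(\omega',\omega'')\le Ck\delta\sqrt{M_{\omega'}(\delta)}$. Lemma 3 and the triangle inequality give
$$ck\delta\sqrt{M_\omega(\delta)}\le D(\omega,\omega'')\le C\delta\sqrt{M_\omega(\delta)}+Ck\delta\sqrt{M_{\omega'}(\delta)}.$$
The constants do not depend on $k$. Taking $k$ to be a large constant finishes the proof. ∎

## D Proof of Theorem 3

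Let $\gamma=|p+q-1|$, which we may assume is positive. Let $S_\pm$ be the average of $(X_i^\pm-\theta)^2$. Then
$$\tilde\theta-\theta=\frac{S_+-S_-}{2(\overline{X^+}-\overline{X^-})}.$$

In either class, $(X-\theta)^2$ has the law of $s^2/4+sZ+Z^2$ with $Z$ standard normal. Thus $S_+$ and $S_-$ have the same mean. The Gaussian and $\chi^2$ tail bounds give
$$\mathbb P\big(|S_+-S_-|\ge\delta\gamma s\big)\le Ce^{-c\tilde n\min\{\delta^2\gamma^2,\ \delta^2\gamma^2s^2,\ \delta\gamma s\}}\le Ce^{-c\tilde n\gamma^2\bar s^2\delta^2}.$$

The difference $\overline{X^+}-\overline{X^-}$ has mean $\pm\gamma s$, and each observation is sub-Gaussian with variance proxy $1+s^2/4$. So the absolute value of this difference is below $\gamma s/2$ with probability at most $Ce^{-c\tilde n\gamma^2\bar s^2}$. Outside these two events, $|\tilde\theta-\theta|<\delta$. ∎

## E Proof of Theorem 4

We begin with two facts about $w_\perp$.

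*Stability.* As a minimum of affine functions of $s^2$ with slopes in $[0,1]$, $\log A$ is $1$-Lipschitz in $s^2$. The continuous function $\alpha s$ equals $s$, $\ell/s-s/2$ or $0$ on its three ranges, with derivative bounded by $2$. So $\kappa$ is $3$-Lipschitz in $s$. Consequently:

(S) Decreasing $s^2$ by at most $\bar s^2/4$ changes $w$, $w_\perp$ and $M_\omega(\delta)$ by at most constant factors.

*Posterior variance.* Let $r=\pi\varphi_a/f$ be the posterior probability of the positive class. Then
$$V:=\operatorname{Var}_f r(X)=\pi^2(1-\pi)^2\int\frac{(\varphi_a-\varphi_b)^2}f\asymp w_\perp.\tag{9}$$
To verify this, reduce to dimension one with $b=0$ and $a=s$. For $s\ge2$, (5) gives $V\le\int W\lesssim A/\kappa$. It also gives $V\gtrsim\int_JW\gtrsim A/\kappa$, because $\varphi/\varphi_s\le e^{-2}$ on $J$. For $s\le2$, we have $V\le2\pi^2(e^{s^2}-1)$ and $V\ge\operatorname{Cov}(r(X),X)^2/\operatorname{Var}X\gtrsim\pi^2s^2$.

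Let $\bar D\le D$ be obtained from $D$ by truncating $|\Delta a|$ and $|\Delta b|$ at $1$. It satisfies the triangle inequality, and it is also defined when $a'=b'$. Let $z^*\in[0,1]$ minimize $Q$. We call $b+z^*(a-b)$ the *pivot* of $\omega$.

**Lemma 7.** *(i) Suppose $a'$ and $b'$, possibly equal, lie on a line with direction $u'$. With $h=s\sin\angle(u,u')$, we have $\bar D^2(\omega,\omega')\gtrsim M_\perp(\omega)\min\{1,h^2\}$.*

*(ii) Turning $u$ through an angle $\beta$, with the pivot, $s$ and $\pi$ fixed, moves $\omega$ by at most $Cs\sqrt{M_\perp}\,\beta$ in $D$.*

*Proof.* (i) Assume $h>0$. By continuity we may also assume $\langle u,u'\rangle\ne0$. Choose a unit vector $v\perp u'$ in the span of $u$ and $u'$ with $\langle v,a-b\rangle=h$. Put $Y=\langle v,X-a'\rangle$ and $U=\langle u',X\rangle$.

Under $f'$, $Y$ is standard normal and independent of the remaining coordinates. For $\lambda\in(0,1]$, let $\mathcal K_\lambda$ be the kernel that replaces $Y$ by $\lambda Y+\sqrt{1-\lambda^2}\,Z$, with $Z$ an independent standard normal. It leaves $f'$ unchanged.

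*The term $\min Q$.* Under $\omega$, the class means of $Y$ are $h(1-z)$ and $-hz$ for some real $z$. Hence $|\Delta a|\ge h|1-z|$ and $|\Delta b|\ge h|z|$. Take $\lambda=\min\{1,h\}/(h(1+|z|))$. After applying $\mathcal K_\lambda$, both class means of $Y$ lie in $[-1,1]$. Lemma 1 and data processing give $H\gtrsim\lambda h|\pi-z|$. Therefore
$$\bar D^2\gtrsim\min\{1,h^2\}\,\frac{Q(z)}{(1+|z|)^2}\ge\frac19\min\{1,h^2\}\min Q.$$
The last step is clear for $|z|\le2$. For $|z|>2$, each of the three squares in $Q(z)$ is at least $(1+|z|)^2/9$, while $\min Q\le N_++N_-+n$.

*The term $nw_\perp$.* First let $h\le\bar s/2$. Let $g(U)=\mathbb P_f(\text{class}=+\mid U)-\pi$, and let $V'$ be its variance under $f$. The squared separation of $U$ is $s^2-h^2$, so (9) and (S) give $V'\asymp w_\perp$.

Let $\psi(Y)$ be the indicator that $Y$ exceeds the midpoint of its class means under $\omega$, centered under $f'$. Then $\mathbb E_{f'}g\psi=0$. Under $f$, the variables $U$ and $Y$ are independent given the class, so
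$$\mathbb E_fg\psi=V'\big(2\Phi(h/2)-1\big)\gtrsim V'h,$$
where $\Phi$ is the standard normal distribution function. Also $\mathbb E_f(g\psi)^2\le V'$. Since $f'\le2f+2(\sqrt f-\sqrt{f'})^2$ and $|g\psi|\le1$, we have $\mathbb E_{f'}(g\psi)^2\le2V'+2H^2$. Now (2) gives $(V'h)^2\lesssim H^2(V'+H^2)$. As $h\le1$, this implies $H^2\gtrsim w_\perp h^2$.

Now let $h>\bar s/2$. The mixture $\mathcal K_\lambda f$ has mean difference $\langle a-b,u'\rangle u'+\lambda hv$. Choose $\lambda$ so that its angle $\beta$ with $u$ satisfies $s\sin\beta=\bar s/2$. The previous case, applied to $f$ and $\mathcal K_\lambda f$, gives
$$\bar s\sqrt{w_\perp}\lesssim H(f,\mathcal K_\lambda f)\le H(f,f')+H(\mathcal K_\lambda f',\mathcal K_\lambda f)\le2H.$$
Since $\bar s\ge\min\{1,h\}$, this proves (i).

(ii) Put the pivot at the origin and let $u$ move along a great circle with unit velocity $v\perp u$. Then $\dot f(x)=s\langle v,x\rangle(r(x)-z^*)f(x)$. The variable $\langle v,X\rangle$ is standard normal and independent of $r(X)$. So $\sqrt f$ has squared speed $s^2(V+(\pi-z^*)^2)/4$ in $L^2$. The two means have speeds $s(1-z^*)$ and $sz^*$. The squared speed in $D$ is thus at most $s^2(nV+Q(z^*))\lesssim s^2M_\perp$. ∎

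**Lemma 8.** *Let $k\ge1$ and $x=k\sqrt d$. The $D$-ball of radius $x$ about $\omega$ can be split into at most $(Ck)^{Cd}e^{dL}$ sets of diameter at most $C\sqrt d$. If $x^2\le c\bar s^2M_\perp(\omega)$, the factor $e^{dL}$ can be omitted.*

*Proof.* Call a subset $B$ of the ball *regular* if one of the following holds, where $C_1$ is a large constant:

- (R1) each of $a$ and $b$ ranges over a set of diameter at most $1$;
- (R2) $M_\perp\ge C_1x^2$ throughout $B$.

*Step 1: a regular set needs at most $(Ck)^{Cd}$ pieces.* Any ordered pair of members has $s\sin\angle(u,u')\le2$. This is immediate under (R1), and follows from Lemma 7(i) under (R2). Lemma 7(i) then gives $D\gtrsim s\sqrt{M_\perp}\sin\angle(u,u')$ on $B$.

Let $\Lambda=\sup_Bs\sqrt{M_\perp}$, which is finite. Comparing with a member that attains at least $\Lambda/2$ shows that all directions lie within angle $Cx/\Lambda$ of one line. Split $B$ into $(Ck)^d$ parts, each with pairwise angles at most $\sqrt d/\Lambda$.

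In each part, turn every member about its pivot to the direction $u_0$ of one fixed member. By Lemma 7(ii) this costs at most $C\sqrt d$ in $D$. It moves each mean by at most $4$. The resulting family has diameter at most $Cx$. Each of its members is described by an offset $y\in u_0^\perp$ and a one-dimensional parameter along $u_0$.

Let $T=N_++N_-+n$. Projection onto $u_0^\perp$ gives $D^2\gtrsim T\min\{1,|\Delta y|^2\}$. Under (R1), $|\Delta y|\le9$. Under (R2), $T\ge M_\perp/2\ge C_1x^2/2$, which forces $|\Delta y|\le1$. In both cases $\sqrt T|\Delta y|\lesssim x$. So we can split the family into $(Ck)^d$ parts on which $\sqrt T|\Delta y|\le\sqrt d$.

By data processing, the one-dimensional parameters have diameter at most $Cx$. Lemma 4 splits them into $Cx^6\le(Ck)^{Cd}$ parts of diameter at most $C$. Undoing the rotations leaves pieces of diameter at most $C\sqrt d$.

*Step 2: the general bound.* In the ball, each mean lies within $x/\sqrt{\min\{N_+,N_-\}}$ of its true value. Hence the ball splits into at most $(Ck)^{2d}e^{dL}$ sets satisfying (R1).

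*Step 3: the improved bound.* Let $\Psi(\omega)$ be the $\bar D$-distance from $\omega$ to the parameters whose two means are equal. We claim that for every $\omega$,
$$\bar s^2M_\perp\lesssim\Psi^2\lesssim M_\perp.\tag{10}$$
The lower bound is Lemma 7(i) with $u'\perp u$. For the upper bound there are two cases.

- If $s\le2$, place both means at the pivot. By Lemma 1, the Hellinger cost is $\lesssim\pi s^2+s|\pi-z^*|$. So $\Psi^2\lesssim Q(z^*)+n\pi^2s^4\lesssim M_\perp$.
- If $s\ge2$, place both means at $b$ or both at $a$. Since $H^2(f,\varphi_b)\le\chi^2(\varphi_b\|f)\le4V$, we get $\Psi^2\lesssim\min\{N_++nV,N_-+n\}$. Considering $z\le3/4$ and $z>3/4$ separately shows that $\min Q\ge\min\{N_+,N_-+n\}/16$. So again $\Psi^2\lesssim M_\perp$.

The function $\Psi$ is $1$-Lipschitz for $D$. If $x^2\le c\bar s^2M_\perp(\omega)$ with $c$ small, (10) therefore shows that the whole ball satisfies (R2). ∎

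*Proof of (a).* Split each sample into two halves. This changes $M_\perp$ and $M_\omega$ by at most a factor of $3$. Apply the estimator of Section 2.2 to the first half, and let $\hat u$ be the direction of $\hat a-\hat b$.

For large $K$, each piece in Lemma 8 contains at most one point of $S$. Also $(Ck)^{Cd}\le e^{C'd+c_0k^2d/2}$ for a universal $C'$. So Lemma 5 applies with $E=CdL$.

Now suppose $\bar s^2M_\perp\ge CdL$ with $C$ large. The factor $e^{dL}$ is needed only at radii $y$ with $y^2>c\bar s^2M_\perp$, and there it is at most $e^{c_0y^2/2}$. So Lemma 5 applies with $E=Cd$. In either case, Lemma 7(i) turns the bound on $D(\hat\omega,\omega)$ into the stated bound on the angle.

Project the second half onto $\hat u$, and let $\hat t$ be the estimator of Theorem 1. Conditionally on $\hat u$, the projected data follow the one-dimensional model with threshold $\langle\hat u,\theta\rangle$ and separation $s\cos\angle(\hat u,u)$. Except with probability $e^{CdL-c\bar s^2M_\perp}$, we have $s\sin\angle(\hat u,u)\le\bar s/2$. On this event, (S) and Theorem 1 give the bound for $\hat t$.

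*Proof of (b).* Fix $s$ and $\pi$, and keep the pivot at the origin. Let $\gamma^2=c\min\{1/d,\,1/(s^2M_\perp)\}$ with $c$ small. For $\xi\in\{\pm1\}^{d-1}$, take the direction
$$u_\xi=\big(\sqrt{1-(d-1)\gamma^2},\ \gamma\xi\big).$$
Sign vectors at Hamming distance $j$ satisfy $\sin\angle(u_\xi,u_{\xi'})\ge\gamma\sqrt{2j}$. For $j=1$, Lemma 7(ii) gives $D\le1/2$. Squared Hellinger distance is subadditive over products, so the two laws of the full data are then within total variation $1/2$.

We finish with Assouad's argument. Draw $\xi$ uniformly, and let $\hat\xi$ minimize $\sin\angle(\hat u,u_{\hat\xi})$. Each coordinate of $\hat\xi$ is wrong with probability at least $1/4$. Hence at least $(d-1)/8$ coordinates are wrong with probability at least $1/7$. The sine of the angle is a metric on lines, so on this event
$$\sin\angle(\hat u,u_\xi)\ge\tfrac12\sin\angle(u_{\hat\xi},u_\xi)\ge\tfrac14\gamma\sqrt{d-1}.$$
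Some fixed $\xi$ attains at least the average probability, which proves (b). ∎
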